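# The Bayesian Deep Image Prior Is a Universal Image Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep image prior restores an image by fitting an untrained convolutional network to it. Cheng, Gadelha, Maji and Sheldon made it a Bayesian model with Gaussian weights, and showed that it becomes a Gaussian process as the number of channels grows. We prove that on large images it is asymptotically Bayes-optimal. Let the image have $n$ pixels and the network $C$ channels, with $\sqrt n\ll C\ll n$. As $n$ and then the depth grow, the posterior of a typical patch converges to the posterior of an oracle that knows the distribution of the clean image. This holds for every stationary distribution of bounded images, at every level of Gaussian noise, with or without randomly missing pixels. The posterior mean therefore attains the minimum mean squared error, and the posterior variance is correct, without training data or early stopping. The range of $C$ is sharp up to a logarithm at its lower end, and the lower end disappears if the network input is also inferred. The Gaussian process limit provably lacks this optimality.

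## 1. Introduction

A convolutional network that has never seen a clean image can still restore a corrupted one. In the *deep image prior* (DIP) of Ulyanov et al. [22], the network is fed white noise and its weights are fitted to the single observed image. Cheng et al. [5] placed a Gaussian prior on the weights and averaged over the posterior. They found that this removes the need for early stopping, improves the reconstruction, and gives plausible maps of uncertainty. They also showed that the prior tends to a stationary Gaussian process (GP) as the number of channels grows, and asked whether the posterior of a deep network matches the GP posterior. A GP with a fixed kernel, however, cannot learn the edges and textures of the image it is given. This leaves open which images the DIP is a good prior for, and how much it loses by being untrained.

Our work shows that it is a good prior for all stationary images, and that asymptotically it loses nothing. The relevant regime is

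$$\text{channels}\ \ll\ \text{pixels}\ \ll\ \text{weights}.$$

We first prove that in this regime the DIP explains any observation almost as well as the best patch model for that observation (Theorem 1). We then show that its posterior agrees locally with the posterior under the true image distribution, in both denoising and inpainting (Theorem 2). No estimator, however much clean data it was trained on, has a smaller limiting error. A version for deterministic images compares the DIP with the best sliding-window denoiser chosen in hindsight (Theorem 3). The prior is ordinary weight decay, with no sparsity and no hyperprior.

Finally, a toy example shows that the result fails if channels are comparable to pixels, or if there are too few weights (Theorem 4). It also fails for the GP limit. For large images the question of Cheng et al. thus has a negative answer at every depth of at least two, and the finite network is the better of the two models.

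## 2. Related work

**Untrained image priors.** Heckel and Hand [9] bound the amount of noise that an underparameterized decoder can fit. Heckel and Soltanolkotabi [10] prove that early-stopped two-layer generators denoise low-frequency signals. Jahn and Jin [12] and Buskulic et al. [4] give further guarantees for overparameterized networks fitted by gradient methods. Tachella et al. [21] argue, with experiments, that a fixed low-pass kernel cannot account for the performance of the DIP. We know of no earlier proof that an untrained network is Bayes-optimal over general non-Gaussian image distributions.

**Deep networks and GPs.** The GP limit of wide networks goes back to Neal [15], and Hron et al. [11] extend it to posteriors when the data are fixed. Finite networks can adapt their kernels to the data [1, 13], an effect recently studied through large deviations in the width [16]. In our setting the image grows faster than the width, and the posterior adapts to all of its local statistics.

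**Universal denoising.** Competing with an oracle that knows the signal statistics is Robbins' compound decision problem [18]. Datta [6] showed that hierarchical Bayes rules can solve its coordinatewise version. Denoisers that are optimal for every stationary source were constructed by Weissman et al. [24] for finite alphabets, and by Sivaramakrishnan and Weissman [19] for real signals. We use their benchmarks. Their algorithms were designed for the purpose and estimate patch statistics explicitly. Compression-based denoisers [7, 20] behave like posterior samples and are generally suboptimal. Baron [2] suggested that the Bayes rule of a universal prior should be asymptotically optimal. Lemma 3 proves a statement of this kind for Gaussian noise.

**Proof techniques.** We bound the evidence through prior mass, as in Barron [3], and use Verdú's identity between relative entropy and mismatched estimation [23]. The generator of Lemma 1 is a convolutional sparse model [17]. Combining a weak second moment bound with concentration is an idea of Frieze [8].

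## 3. Universality of Convolutional Priors

Images are elements of $[0,1]^T$, where $T=(\mathbb Z/N\mathbb Z)^2$ and $n=N^2$. The input $X\in\mathbb R^{C\times T}$ has independent standard normal entries. The *plain network* of depth $L\ge2$ is

$$h^0=X,\qquad h^\ell=\mathrm{relu}(W^\ell*h^{\ell-1}+b^\ell)\quad(1\le \ell\le L),\qquad f(X,\theta)=\chi(W^{L+1}*h^L+b^{L+1}).$$

Convolutions are circular and $3\times3$. Hidden layers have $C$ channels and the output has one. The logistic function $\chi$ keeps pixels in range. All parameters $\theta$ are independent, with weights $N(0,\sigma_w^2/(9C))$ and biases $N(0,\sigma_b^2)$ for fixed $\sigma_w,\sigma_b>0$.

There are two versions of the prior. With an *inferred input*, as in the posterior integral of [5], it is the law $\bar Q$ of $f(X,\theta)$. With a *frozen input*, as in [22], $X$ is drawn once and the prior is the conditional law $Q_X$. We write $Q$ for either, and expectations include the draw of $X$. The sequence $C=C_N$ is **admissible** if

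$$C\to\infty,\qquad C=o(n),\qquad\text{and, for a frozen input,}\quad n=o(C^2).$$

Let $\mathcal H_\Lambda$ be the set of functions $H(z)=\sum_{t\in T}H_t(z_t)$ in which every $H_t:[0,1]\to\mathbb R$ is $\Lambda$-Lipschitz. We think of $H$ as a log-likelihood, and compare priors $\mu$ by their log-evidence per pixel,

$$\mathcal E(\mu,H)=\frac1n\,\mathbb E\log\int e^{H}\,d\mu .$$

### 3.1 Patch Priors from Narrow Generators

Let $\pi$ be a distribution on $m\times m$ patches. Place $\lfloor N/m\rfloor^2$ disjoint tiles of side $m$ on a regular grid in $T$. The *patch prior* $\pi^\otimes$ fills the tiles independently from $\pi$ and sets the remaining pixels to $1/2$.

A *generator* $g$ of depth $L$ is a fixed network, not depending on $N$ or $C$. Its input $\gamma$ has some number $M$ of channels. Its layers have the form of layers $2,\dots,L+1$ above, with any widths, except that the first convolution is $1\times1$. Let $\mu_g$ be the law of $g(\gamma)$ for standard white noise $\gamma$.

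**Lemma 1.** *Let $L>m\ge2$, and let $\pi$ have finite support in $(0,1)^{m\times m}$. There is a generator of depth $L$ such that, as measures and for all $N\ge m$,*

$$\mu_g\ \ge\ \exp\!\big(-n(4+2\log m)/m^2\big)\,\pi^\otimes .$$

*Proof.* Let $\pi$ have atoms $z^1,\dots,z^M$ with masses $\pi_j>0$. Choose $\tau_j<\tau_j'$ with standard normal tail probabilities $2\pi_j/m^2$ and $\pi_j/m^2$. Put

$$s_j=\frac{\mathrm{relu}(\gamma_j-\tau_j)-\mathrm{relu}(\gamma_j-\tau'_j)}{\tau_j'-\tau_j},\qquad g(\gamma)_t=\chi\Big(\sum_j\sum_{e\in\{0,\dots,m-1\}^2}\chi^{-1}(z^j_e)\,s_j(t-e)\Big).$$

This is a generator of depth $L$, since each of layers $3,\dots,L$ can copy a nonnegative channel and shift it by up to one pixel in each coordinate.

Assign an atom $j(I)$ to each tile $I$. Consider the event that $s_{j(I)}=1$ at the first corner of each $I$, and that all other $s_j(t)$ vanish. On this event the output is $z^{j(I)}$ on each tile and $1/2$ elsewhere. Its probability is at least

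$$\prod_I\frac{\pi_{j(I)}}{m^2}\prod_j\Big(1-\frac{2\pi_j}{m^2}\Big)^n\ \ge\ m^{-2n/m^2}e^{-4n/m^2}\prod_I\pi_{j(I)} .\qquad\square$$

### 3.2 Wide Networks with Inferred or Frozen $X$

The main technical step is that the wide Gaussian network does as well as any generator.

**Lemma 2.** *Let $C$ be admissible, and let $g$ be a generator of the same depth as the network. For every $\Lambda$,*

$$\liminf_{N\to\infty}\ \inf_{H\in\mathcal H_\Lambda}\big[\mathcal E(Q,H)-\mathcal E(\mu_g,H)\big]\ge0 .$$

The proof is in Appendix A. A bounded number of channels can be made to compute $g$ at a cost of $O(C)$ in log-probability, which is negligible when $C=o(n)$. The generator also needs fresh randomness at every pixel, and a frozen input has none. We obtain it from the first-layer weights, whose law is invariant under rotations of the input channels. Rotating the nonlinear part of that layer imitates white noise, even on events of probability $e^{-O(n)}$, as long as $n=o(C^2)$.

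**Theorem 1.** *Let $C$ be admissible and $L>m\ge2$. For every $\Lambda$,*

$$\liminf_{N\to\infty}\ \inf_{\pi}\ \inf_{H\in\mathcal H_\Lambda}\big[\mathcal E(Q,H)-\mathcal E(\pi^\otimes,H)\big]\ \ge\ -\rho_m,\qquad \rho_m=\frac{5+2\log m}{m^2},$$

*where $\pi$ ranges over all distributions on $[0,1]^{m\times m}$.*

*Proof.* Round patches to a finite subset of $(0,1)^{m\times m}$, of size $M$, moving each pixel by at most $\varepsilon$. If the rounded law has masses $\pi_j$, let $\pi'_j$ be proportional to $\lceil M\pi_j\rceil$. Then $\pi_j\le2\pi_j'$, and $\pi'$ belongs to a finite family $\mathcal F_{m,\varepsilon}$. Hence

$$\mathcal E(\pi^\otimes,H)\le\mathcal E(\pi'^\otimes,H)+\Lambda\varepsilon+m^{-2}\log2 .$$

Apply Lemmas 1 and 2 to each member of $\mathcal F_{m,\varepsilon}$, and let $\varepsilon\to0$. $\square$

### 3.3 Beyond Plain Convolutions

**Downsampling, upsampling and skip connections.** The *encoder–decoder with $J$ scales* consists of the following layers, in order:

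- two plain layers;
- $J$ layers that first decimate their input by two;
- one plain layer at the coarsest resolution;
- $J$ layers that first upsample by two, using nearest neighbors;
- the output layer.

An upsampled input may be concatenated with the last encoder layer of the same resolution, in which case the weight variance is halved. We take $N$ to be a multiple of $2^{J+1}$. Generators have the same layout from layer 2 on, and Appendix A proves Lemma 2 for both architectures.

**Theorem 1 holds here with $m=2^{J+1}$.** Only the network in Lemma 1 must change. The encoder carries the $2M$ thresholded channels to the coarsest grid, where a tile has $2\times2$ cells. The next layer forms each $s_j$ and its shifts by $\{0,1\}^2$. On the event in Lemma 1, each channel is now the indicator of one cell in all tiles assigned $j$.

Upsampling turns such a channel $u$ into separated $2\times2$ squares. With $e_1,e_2$ the coordinate vectors, the four channels

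$$\mathrm{relu}\big(u(t)-u(t\pm e_1)-u(t\pm e_2)\big)$$

isolate the four corners of these squares. After $J$ steps there is one indicator for each atom $j$ and each pixel $e$ of a tile. The output layer gives it weight $\chi^{-1}(z^j_e)$. The loss $\rho_m$ is therefore exponentially small in the depth of an encoder–decoder.

## 4. Optimal Inference with the Deep Image Prior

Let $x$ be the clean image. Pixel $t$ is observed when $\omega_t=1$, where the $\omega_t$ are independent Bernoulli variables with mean $p\in(0,1]$. An observed pixel reads $y_t=x_t+\sigma\eta_t$, with standard white noise $\eta$ and known $\sigma>0$. The variables $x,\omega,\eta,X$ are independent. The data $D$ consist of $\omega$ and the observed values. Denoising is the case $p=1$, and the inpainting benchmark in [5] uses a mask with $p=1/2$.

Put $a=1/\sigma$. The posterior under a prior $\mu$ is proportional to $e^{H_a}d\mu$, where

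$$H_a(z)=\sum_t\omega_t\Big[a\eta_t(z_t-x_t)-\frac{a^2}2(z_t-x_t)^2\Big].$$

Write $\langle\cdot\rangle_\mu$ for the posterior average, and define

$$F_\mu(a)=-\frac1n\mathbb E\log\int e^{H_a}d\mu,\qquad R_\mu(a)=\frac1n\mathbb E\sum_t\omega_t\big(\langle z_t\rangle_\mu-x_t\big)^2 .$$

### 4.1 Stationary Images

Let $P$ be a shift-invariant distribution on $[0,1]^{\mathbb Z^2}$, and let $x$ be an $N\times N$ crop of a sample. We also write $P$ for the law of the crop. No mixing or ergodicity is assumed. For a finite window $S\subset\mathbb Z^2$, we measure the distance to the oracle posterior by

$$d_S(\mu)=\frac1n\sum_{t\in T}\mathbb E\,W_1\big(\mu(z_{t+S}\in\cdot\mid D),\ P(x_{t+S}\in\cdot\mid D)\big),$$

where $W_1$ is the Wasserstein distance.

**Theorem 2.** *Let $C$ be admissible, with an inferred or a frozen input. For every stationary $P$, every $\sigma>0$, every $p\in(0,1]$ and every finite $S$,*

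$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ d_S(Q)=0 .$$

*The same holds for the encoder–decoder as $J\to\infty$.*

The proof, in Appendix B, combines Theorem 1 with the following fact about arbitrary priors.

**Lemma 3.** *Fix $P,\sigma,p,S$ and $\varepsilon>0$. There are $\delta>0$ and $N_0$ with the following property. For $N\ge N_0$, let $\mu$ be a prior on $[0,1]^T$, possibly random but independent of $(x,\omega,\eta)$. If $F_\mu(a)\le F_P(a)+\delta$, then $d_S(\mu)\le\varepsilon$.*

Taking $S=\{0\}$ in Theorem 2 gives three consequences. Each has a counterpart in the experiments of [5].

**Reconstruction error.** The mean squared error of the posterior mean, over both observed and missing pixels, exceeds that of the oracle by at most $d_{\{0\}}(Q)$. It is therefore asymptotically the smallest possible.

**Uncertainty.** The posterior variance of a pixel differs from the oracle's by at most $4d_{\{0\}}(Q)$ on average. The variance map is asymptotically correct.

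**No overfitting.** For $p=1$, the residual $n^{-1}\mathbb E\langle|y-z|^2\rangle_Q$ of a posterior sample tends to $\sigma^2$, as seen in Figure 1 of [5]. Indeed, it equals $\sigma^2$ for the oracle, and by Cauchy–Schwarz the difference is $O(d_{\{0\}}(Q)^{1/2})$.

### 4.2 Individual Images

The clean image need not be random. Say that deterministic images $x^{(N)}\in[0,1]^T$ *have patch statistics* if, for every $m$, the empirical distribution of their $m\times m$ patches converges weakly. By compactness, every sequence of images has a subsequence with this property. Define

$$R^*_r(x)=\inf_\varphi\frac1n\sum_t\mathbb E\big(\varphi(y_{t+[-r,r]^2})-x_t\big)^2 ,$$

where $\varphi$ ranges over all measurable functions. This is the error of the best sliding-window denoiser chosen with knowledge of $x$. The competitors include every shift-equivariant trained network of receptive radius $r$.

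**Theorem 3.** *Let $p=1$, let $C$ be admissible, and use the plain network. If the images $x^{(N)}$ have patch statistics, then for every $\sigma>0$ and every $r$,*

$$\limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \big[R_Q(1/\sigma)-R_r^*(x^{(N)})\big]\le0 .$$

The proof is in Appendix C.

## 5. Separation between GP and DIP

A toy example shows that the conditions on $C$ are needed. Let the pixels of $x$ be independent fair bits, and let $p=1$. We measure the excess error across noise levels by

$$\Delta(\mu)=\int_0^a s\,\big[R_\mu(s)-R_P(s)\big]\,ds .$$

Let $Q_{\rm GP}$ be the limit of $\bar Q$ as $C\to\infty$ with $N$ fixed. This is the GP of [5] passed through $\chi$.

**Theorem 4.** *For this source, fix any $a>0$ and a plain network of any depth $L\ge2$.*

1. *If $C$ is admissible, then $\Delta(Q)\to0$, and $d_S(Q)\to0$ for every $S$.*
2. *If $\liminf C/n>0$, then $\liminf\Delta(Q)>0$. Also $\liminf\Delta(Q_{\rm GP})>0$.*
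3. *If the input is frozen and $C^2\log n=o(n)$, then $\liminf\int_0^a sR_Q(s)\,ds\ge a^2/8$. This is the value obtained by ignoring the data and returning a gray image.*

The proof is in Appendix D. With too many channels, the prior almost forces each pixel to be a uniformly Lipschitz function of Gaussian noise, and such a function cannot be concentrated on two tones. With too few weights, a frozen network produces too few images.

The quantity $R_\mu-R_P$ is the mean squared distance between the posterior means under $\mu$ and under $P$. By parts 1 and 2, the posterior means of the DIP and of its GP limit therefore stay a positive distance apart, averaged over noise levels, even though $C\to\infty$.

## 6. Conclusion

We proved that a convolutional network with Gaussian weights and a white-noise input is a universal prior for stationary images. When channels are few and weights are many compared with pixels, one corrupted image is enough for its local posteriors to reach those of the true distribution. This property is lost in the GP limit.

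The results concern the exact posterior and say nothing about the mixing time of Langevin dynamics. Our construction uses dictionaries whose size is exponential in the patch area. It identifies an asymptotic regime and does not predict errors at practical sizes. In particular, it does not conflict with the agreement between DIP and GP that Cheng et al. observed on a $64\times64$ image. Finding rates for structured image models is a natural next step.

## Appendix

### A. Proof of Lemma 2

Fix $g$, $\Lambda$ and $\varepsilon\in(0,1)$. Subtracting constants, assume $H_t(0)=0$, so that $|H|\le\Lambda n$. Constants $K$ depend only on $g,\Lambda,\sigma_w,\sigma_b$ and on any subscripts shown. All estimates are uniform in $H\in\mathcal H_\Lambda$. A matrix $O\in SO(C)$ acts on $X$ by rotating the channels at every pixel, and $dO$ denotes Haar probability measure.

**Step 1: a source of white noise.** Let $\bar X(t)\in\mathbb R^{9C}$ be the $3\times3$ window of $X$ at $t$. Put $C'=C-2M$. For $i\le C'$, let $w_i,b_i$ be the filter and bias of channel $i$ in layer 1, and let $u_i=w_i/|w_i|$. Expand in orthonormal Hermite polynomials:

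$$\mathrm{relu}(|w_i|s+b_i)=c_{i0}+c_{i1}s+\phi_i(s),\qquad \phi_i=\sum_{r\ge2}c_{ir}\mathrm{He}_r .$$

The left side is $|w_i|$-Lipschitz, so

$$\sum_r r\,c_{ir}^2\le|w_i|^2,\qquad|\phi_i(s)|\le2|w_i|(1+|s|).\tag{1}$$

Let $\kappa^2=\lim_{C\to\infty}\mathbb E\sum_{r\ge2}c_{1r}^2$. The limit exists because $|w_1|\to\sigma_w$, and it is positive because ReLU is not affine. Take independent auxiliary fair signs $v_{ji}$, and define the $M$-channel field $\xi(X)$ by

$$\xi_j(t)=\frac1{\kappa\sqrt{C'}}\sum_{i\le C'}v_{ji}\,\phi_i\big(u_i\cdot\bar X(t)\big).$$

With $\beta_j=(\kappa\sqrt{C'})^{-1}\sum_iv_{ji}c_{i0}$ and $l_j=(\kappa\sqrt{C'})^{-1}\sum_iv_{ji}c_{i1}u_i$, this reads

$$\xi_j(t)=\frac1{\kappa\sqrt{C'}}\sum_{i\le C'}v_{ji}h_i^1(t)-\beta_j-\mathrm{relu}(l_j\cdot\bar X(t))+\mathrm{relu}(-l_j\cdot\bar X(t)).\tag{2}$$

Let $\zeta=(w_i,b_i,v_{ji})_{i\le C',\,j\le M}$, and let $G=(u_i\cdot u_{i'})$ be the Gram matrix. An integer $B$ and a tolerance $\delta>0$ will be chosen in Step 3. Call $\zeta$ *good* if:

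- **(i)** $\max_i|w_i|$, $\|G\|_{\rm op}$, $C^{-1}\sum_ib_i^2$, $\max_j|\beta_j|$ and $\max_j|l_j|$ are at most $K$.
- **(ii)** Given $\zeta$, with $X$ Gaussian and $O$ Haar, the law of $(\xi(X),\xi(OX))$ on a $B\times B$ square is within $\delta$ of the standard Gaussian law in bounded Lipschitz distance.

For a suitable $K$ and large $C$, condition (i) has probability at least $3/4$. This follows from concentration of $|w_i|$, the standard norm bound for Gaussian matrices, and Markov's inequality.

Condition (ii) has probability tending to one. To see this, take independent copies $(X,O)$ and $(X',O')$. Consider the $4B^2$ windows of $X,OX,X',O'X'$ centered in the square. Their Gram matrix, divided by $9C$, tends to the identity in probability. Given these inputs, the corresponding values of $\xi$ form a normalized sum of $C'$ i.i.d. centered vectors, whose fourth moments are bounded by (1).

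The projections of the windows on $u_1$ tend to independent standard normals. Moreover, $\phi_1$ has Gaussian mean zero, and the signs decorrelate different $j$. The covariance of the sum therefore tends to the identity. By Lyapunov's theorem, the $4MB^2$ values tend to independent standard normals. For bounded continuous $\psi$, the first two moments of $\mathbb E[\psi(\xi(X),\xi(OX))\mid\zeta]$ thus tend to the Gaussian mean of $\psi$ and to its square. Hence the conditional law converges weakly in probability, as claimed.

So $\zeta$ is good with probability at least $1/2$ for large $N$. By stationarity, (ii) then holds for every square.

**Step 2: embedding the generator.** We claim that, for good $\zeta$ and every fixed $X$ with $|X|^2\le2Cn$,

$$\mathbb E_\theta\big[e^{H(f(X,\theta))}\mid\zeta\big]\ge\exp\big(H(g(\xi(X)))-\varepsilon n-K_\varepsilon C\big).\tag{3}$$

Reserve the remaining $2M$ channels of layer 1 for $\mathrm{relu}(\pm l_j\cdot\bar X)$. In each later layer, including the output, reserve as many channels as $g$ has. Recall that $g$ begins with a $1\times1$ convolution. By (2), there are target filters and biases for the reserved channels, of norm at most $K$, with which the output is exactly $g(\xi(X))$. From layer 3 on, the targets read only reserved channels.

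Define a new law $\tilde{\mathbb P}$ for the parameters outside $\zeta$. Each reserved filter and bias is Gaussian, centered at its target, with $\alpha^2\le1$ times its prior covariance. All other parameters keep their prior, and all remain independent. There are at most $K$ reserved filters. Each has $O(C)$ entries, with prior variance of order $1/C$. The relative entropy of $\tilde{\mathbb P}$ with respect to the prior is thus at most $K_\alpha C$.

Consider a channel with input $h$. Its parameters are independent of $h$, so their centered part contributes a field of expected squared norm at most

$$\sigma_w^2\,\tilde{\mathbb E}|h|^2/C+\sigma_b^2n .$$

For a reserved channel this bound gains a factor $\alpha^2$. A target filter acts with operator norm at most $K$, and resampling acts channel by channel with norm at most $2$. By (i), the first $C'$ channels of layer 1 have total squared norm at most $KCn$. Induction gives $\tilde{\mathbb E}|h^\ell|^2\le KCn$ in every layer.

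Each reserved channel therefore receives a perturbation of expected squared norm at most $K\alpha^2n$. Propagating these perturbations through the target filters gives

$$\tilde{\mathbb E}\,|f(X,\theta)-g(\xi(X))|^2\le K\alpha^2n .$$

Hence $\tilde{\mathbb E}H(f)\ge H(g(\xi(X)))-K\alpha n$. Choose $\alpha$ with $K\alpha\le\varepsilon$. The inequality $\log\mathbb Ee^H\ge\tilde{\mathbb E}H-\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)$ now gives (3).

**Step 3: tiles and rotations.** The maps $g$ and $g\circ\xi$ have receptive radius at most a constant $r_0$. Place $k=\lfloor N/B\rfloor^2$ disjoint tiles of side $B$ in $T$. Let $I^\circ$ be the set of pixels of tile $I$ at distance more than $r_0$ from its complement. Choose $B$ so that, for large $N$, dropping all pixels outside the sets $I^\circ$ changes $H$ by at most $\varepsilon n$. Define

$$\Phi_I(\xi)=\exp\sum_{t\in I^\circ}H_t(g(\xi)_t),\qquad\bar\Phi_I=\mathbb E\,\Phi_I(\gamma),\qquad\Psi_I(O)=\mathbb E_X\big[\Phi_I(\xi(X))\,\Phi_I(\xi(OX))\big].$$

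The function $\Phi_I$ is $K_B$-Lipschitz and satisfies $|\log\Phi_I|\le\Lambda B^2$. It depends only on $\xi$ in $I$, and $\Phi_I(\xi(X))$ depends only on $X$ in $I$. By independence of the tiles,

$$\sum_I\log\bar\Phi_I\ge n\,\mathcal E(\mu_g,H)-\varepsilon n.\tag{4}$$

Choose $\delta$ so small that (ii) implies

$$\mathbb E_X\Phi_I(\xi(X))\ge e^{-\varepsilon^2}\bar\Phi_I,\qquad\int\Psi_I\,dO\le e^{\varepsilon^2}\bar\Phi_I^2 .\tag{5}$$

Set $Z(X)=\int\prod_I\Phi_I(\xi(OX))\,dO$. Then $|\log Z|\le\Lambda n$, and for good $\zeta$,

$$\mathbb E_XZ\ge e^{-\varepsilon^2k}\prod_I\bar\Phi_I .\tag{6}$$

Replacing $X$ by $OX$ amounts to rotating the first-layer filters, which preserves their law. Thus $Q_{OX}=Q_X$. Apply (3) to $OX$, and average over $O$ and good $\zeta$. For $|X|^2\le2Cn$ we obtain

$$\int e^H\,dQ_X\ge\tfrac12\,e^{-2\varepsilon n-K_\varepsilon C}\ \mathbb E_\zeta[Z(X)\mid\zeta\text{ good}].\tag{7}$$

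The excluded inputs have probability at most $e^{-Cn/8}$. Since $C\to\infty$, they are negligible both in $\mathbb E_XZ$ and in expectations of logarithms.

For an inferred input, average (7) over $X$ and use (6), (4) and $C=o(n)$. This gives $\mathcal E(\bar Q,H)\ge\mathcal E(\mu_g,H)-K\varepsilon-o(1)$, which proves that case. For a frozen input we must bound $\mathbb E_X\log Z$. Fix a good $\zeta$ from now on.

**Step 4: concentration at speed $C^2$.** We claim that, for some $c>0$ independent of $N$, $I$, $H$ and $\zeta$,

$$\mathrm{Haar}\big\{O:\Psi_I(O)>e^{2\varepsilon^2}\bar\Phi_I^2\big\}\le e^{-cC^2}.\tag{8}$$

We use two facts. First, for any unit vectors $u'_i$, the $L^2$ norm of $\sum_i\lambda_i\mathrm{He}_r(u'_i\cdot\bar X(t))$ equals the norm of the tensor $\sum_i\lambda_i(u'_i)^{\otimes r}$, and different degrees are orthogonal. Second, for any vectors $e_i$ with Gram matrix $E$,

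$$\Big|\sum_iu_i\otimes e_i\Big|^2=\mathrm{tr}(GE)\le K\sum_i|e_i|^2 .\tag{9}$$

This remains true after a common rotation of the $u_i$.

Let $\xi^q$ be $\xi$ with Hermite degrees above $q$ removed. By (9) and (1),

$$\|\xi_j(t)-\xi_j^q(t)\|_{L^2}^2\le\frac KC\sum_i\sum_{r>q}c_{ir}^2\le\frac Kq .\tag{10}$$

Rotating the input replaces $u_i$ by $u_i^O=(\mathrm{Id}_9\otimes O)^\top u_i$. By (i),

$$\sum_i|u_i^O-u_i^{O'}|^2\le9\|G\|_{\rm op}\|O-O'\|_F^2\le K\|O-O'\|_F^2.$$

Write $(u_i^O)^{\otimes r}-(u_i^{O'})^{\otimes r}$ as a telescoping sum of $r$ tensors, each with one factor $u_i^O-u_i^{O'}$. Because $r\ge2$, each tensor also has a factor $u_i^O$ or $u_i^{O'}$, to which (9) applies. This is the reason for removing the linear term in Step 1. We get

$$\big\|\xi_j^q(OX)(t)-\xi_j^q(O'X)(t)\big\|_{L^2}\le\frac{K_q}{\sqrt C}\,\|O-O'\|_F .\tag{11}$$

Let $\Psi_I^q(O)=\mathbb E_X[\Phi_I(\xi(X))\Phi_I(\xi^q(OX))]$. By (10), it is uniformly within $K_B/\sqrt q$ of $\Psi_I$. By (11), it is $K_{B,q}/\sqrt C$-Lipschitz. Now use concentration on $SO(C)$ [14, Theorem 5.17]: a function that is $\lambda$-Lipschitz in Frobenius norm exceeds its Haar mean by $s$ with probability at most $\exp(-(C-2)s^2/(24\lambda^2))$.

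By (5), the threshold in (8) exceeds the mean of $\Psi_I$ by at least $\varepsilon^2e^{-2\Lambda B^2}$. Choose $q$ so that $K_B/\sqrt q$ is at most a quarter of this gap. Concentration of $\Psi_I^q$ then gives (8).

**Step 5: the second moment.** Rotations act pixel by pixel, so the tiles remain independent. By invariance, (8) and a union bound,

$$\mathbb E_XZ^2=\int\prod_I\Psi_I(O)\,dO\le e^{2\varepsilon^2k}\prod_I\bar\Phi_I^2+k\,e^{-cC^2+2\Lambda n}\le2e^{2\varepsilon^2k}\prod_I\bar\Phi_I^2$$

for large $N$. The last inequality uses $\prod_I\bar\Phi_I\ge e^{-\Lambda n}$ and $n=o(C^2)$. With (6), the Paley–Zygmund inequality gives

$$\mathbb P_X\big(Z\ge\tfrac12\mathbb E_XZ\big)\ge\tfrac18e^{-4\varepsilon^2k}.$$

Changing $X$ on one tile changes $\log Z$ by at most $2\Lambda B^2$. By the bounded differences inequality,

$$\mathbb P_X(\log Z\ge\mathbb E_X\log Z+s)\le\exp\big(-s^2/(2\Lambda^2B^4k)\big),\qquad s\ge0.$$

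Comparing the last two displays and using $B^2k\le n$, we find

$$\mathbb E_X\log Z\ge\log\mathbb E_XZ-3\varepsilon\Lambda n-o(n).$$

Take logarithms in (7), apply Jensen's inequality to the average over $\zeta$, and average over $X$. By (6) and (4), $\mathcal E(Q_X,H)\ge\mathcal E(\mu_g,H)-K\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the lemma follows. $\square$

### B. Proofs of Lemma 3 and Theorem 2

**Derivatives.** For any prior $\mu$, and for random or fixed $x$, Gaussian integration by parts gives

$$\mathbb E\,\omega_t\eta_t\langle z_t-x_t\rangle_\mu=a\,\mathbb E\,\omega_t\mathrm{Var}_\mu(z_t\mid D).$$

Differentiating $F_\mu$, which is allowed because pixels are bounded, we obtain

$$F_\mu(0)=0,\qquad F_\mu'(a)=aR_\mu(a).\tag{12}$$

This is the identity of [23]. A second differentiation gives

$$F_\mu''(a)=\frac1n\mathbb E\Big[\sum_t\omega_t\langle(z_t-x_t)^2\rangle_\mu-\big(\langle(\partial_aH_a)^2\rangle_\mu-\langle\partial_aH_a\rangle_\mu^2\big)\Big]\le1 .$$

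Consequently, for $0<s<a$,

$$sa\,R_\mu(a)\le F_\mu(a)-F_\mu(a-s)+s^2/2 .\tag{13}$$

When $x\sim P$, the quantity $n(F_\mu-F_P)$ is the expected relative entropy of the law of $D$ under $P$ with respect to its law under $\mu$. In particular, $F_\mu\ge F_P$.

**The oracle.** On the infinite lattice, let $R^{(r)}(a)$ be the expectation of $\omega_0$ times the squared error of the best estimate of $x_0$ from the data in $[-r,r]^2$. It is continuous and nonincreasing in $a$. By martingale convergence, it decreases as $r\to\infty$ to the corresponding error $R_\infty(a)$ given all data. As an infimum of continuous nonincreasing functions, $R_\infty$ is nonincreasing and left-continuous.

The oracle's error at a pixel farther than $r$ from the border of the crop lies between $R_\infty$ and $R^{(r)}$. Hence, as $N\to\infty$,

$$R_P(a)\to R_\infty(a),\qquad F_P(a)\to F_\infty(a):=\int_0^asR_\infty(s)\,ds .\tag{14}$$

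**Proof of Lemma 3.** Suppose $F_\mu(a)\le F_P(a)+\delta$. Since $F_\mu\ge F_P$ and $R_P$ is nonincreasing,

$$F_\mu(a)-F_\mu(a-s)\le\delta+F_P(a)-F_P(a-s)\le\delta+sa\,R_P(a-s).$$

By (13),

$$R_\mu(a)-R_P(a)\le R_P(a-s)-R_P(a)+\frac{\delta}{sa}+\frac s{2a}.\tag{15}$$

By (14) and left-continuity, the right side can be made arbitrarily small by choosing $s$, then $\delta$, then $N_0$. By orthogonality, the left side equals

$$\frac1n\mathbb E\sum_t\omega_t\big(\langle z_t\rangle_\mu-\langle z_t\rangle_P\big)^2.\tag{16}$$

It remains to pass from means at observed pixels to distributions at all pixels. For a law $\nu$ on $[0,1]^S$, let $m_\nu(y)$ be its posterior mean when all of $S$ is observed with values $y$. Let $\lambda(y)>0$ be the minimum, over $z\in[0,1]^S$, of the $N(z,\sigma^2\mathrm{Id})$ density at $y$. Put

$$U(\nu,\nu')=\int|m_\nu(y)-m_{\nu'}(y)|^2\lambda(y)\,dy .$$

Let $V(\nu,\nu')$ be the expected $W_1$ distance between the posteriors of $\nu$ and $\nu'$, when masked noisy data on $S$ are generated from $\nu'$. By dominated convergence, $U$ and $V$ are continuous on the compact space of pairs of laws.

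The function $a^2m_\nu$ is the gradient of

$$y\mapsto\log\int e^{a^2y\cdot z-a^2|z|^2/2}\,\nu(dz).$$

By uniqueness of Laplace transforms, $U=0$ forces $\nu=\nu'$, and hence $V=0$. Compactness gives a constant $K$ such that $V\le\varepsilon/2+KU$.

Let $\nu_t$ and $\nu_t'$ be the posteriors of the window $t+S$ under $\mu$ and $P$, given only the data outside it. Then $d_S(\mu)=n^{-1}\sum_t\mathbb EV(\nu_t,\nu_t')$. Given $\mu$ and the outside data, the whole window is observed with probability $p^{|S|}$, and its observations then have density at least $\lambda$. By (16),

$$\frac1n\sum_t\mathbb EU(\nu_t,\nu_t')\le|S|\,p^{-|S|}\big(R_\mu(a)-R_P(a)\big).$$

Together with (15), this proves the lemma. $\square$

**Proof of Theorem 2.** Take $m=L-1$ for the plain network, or $m=2^{J+1}$ for the encoder–decoder. Clipping each $\eta_t$ to $[-\tau,\tau]$ puts $H_a$ in $\mathcal H_{a\tau+a^2}$. It changes every $F_\mu(a)$ by at most $a\,\mathbb E(|\eta_0|-\tau)_+$. Theorem 1 is uniform in $H$, and $H_a$ is independent of $X$. Averaging and letting $\tau\to\infty$, we get

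$$\limsup_{N\to\infty}\big[F_Q(a)-F_{\pi^\otimes}(a)\big]\le\rho_m ,\tag{17}$$

uniformly in $\pi$ and in the clean image, whether random or fixed.

Let $P_m$ be the law of an $m\times m$ crop, and let $F_m$ be the value of $F_P$ for $N=m$. For $\pi=P_m$ the evidence factors over tiles, so $F_{\pi^\otimes}(a)\to F_m(a)$. By (14),

$$\limsup_{N\to\infty}\big[F_Q(a)-F_P(a)\big]\le\rho_m+F_m(a)-F_\infty(a).$$

The right side tends to zero as $m\to\infty$, again by (14). Lemma 3 completes the proof. $\square$

### C. Proof of Theorem 3

The limiting patch distributions $P_m$ are consistent and shift-invariant, so they define a stationary law $P$. We use the notation of Appendix B for this law.

For a clean $m\times m$ image $u$ and a prior $\pi$ on such images, let $\psi_\pi(u)$ be the corresponding value of $F_\pi(a)$. It is continuous in $u$. By nonnegativity of relative entropy, $\int\psi_\pi\,dP_m\ge F_m(a)$, with equality for $\pi=P_m$.

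**Upper bound on $F_Q$.** The value $F_Q(a)$ is unchanged by cyclic shifts of the image. Average (17), with $\pi=P_m$, over all $n$ shifts. The average of $F_{\pi^\otimes}(a)$ tends to $\int\psi_\pi\,dP_m=F_m(a)$. Thus

$$\limsup_{L\to\infty}\limsup_{N\to\infty}F_Q(a)\le F_\infty(a).\tag{18}$$

**Lower bound on $F_Q$.** By Jensen's inequality, $F_Q\ge F_{\bar Q}$. Fix $L$, and now let $m$ be arbitrary. Place $k$ disjoint cells of side $m+2L+2$ on a regular grid, with $k=\lfloor N/(m+2L+2)\rfloor^2$. Given $\theta$, the outputs on the central $m\times m$ squares of the cells are i.i.d. Their law does not change when the grid is shifted. Round this law to $\mathcal F_{m,\varepsilon}$ as in Theorem 1.

The number $\Lambda_t=a|\eta_t|+a^2$ bounds both the size and the Lipschitz constant of the term of $H_a$ at $t$. Let $H_a^t$ be the part of $H_a$ on the $m\times m$ square with corner $t$. Factor the evidence over the central squares, bound the other terms by $\Lambda_t$, and average over all shifts of the grid:

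$$\log\mathbb E_Xe^{H_a(f(X,\theta))}\le\frac kn\max_{\pi\in\mathcal F_{m,\varepsilon}}\sum_t\log\int e^{H_a^t}d\pi+k\log2+\Big(\varepsilon+1-\frac{km^2}n\Big)\sum_t\Lambda_t .$$

The right side does not depend on $\theta$, so it also bounds $\log\int e^{H_a}d\bar Q$. Each of the finitely many sums in the maximum has variance $O(n)$, because terms from disjoint squares are independent. The expected maximum therefore exceeds the largest expectation by $O(\sqrt n)$. With $\lambda=m^2/(m+2L+2)^2$, we obtain

$$\liminf_{N\to\infty}F_Q(a)\ge\lambda F_m(a)-m^{-2}\log2-(\varepsilon+1-\lambda)(a+a^2).$$

Let $\varepsilon\to0$ and $m\to\infty$. For every $L$ and $a$,

$$\liminf_{N\to\infty}F_Q(a)\ge F_\infty(a).\tag{19}$$

**The error.** Insert (18) at $a$ and (19) at $a-s$ into (13). This gives

$$\limsup_{L\to\infty}\limsup_{N\to\infty}R_Q(a)\le R_\infty(a-s)+\frac s{2a}.$$

As $s\to0$, the right side tends to $R_\infty(a)\le R^{(r)}(a)$.

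In the definition of $R_r^*$ we may restrict $\varphi$ to values in $[0,1]$. The functions $u\mapsto\mathbb E(\varphi(u+\sigma\eta)-u_0)^2$ are then uniformly Lipschitz, by Gaussian smoothing. Their averages over the patches of $x^{(N)}$ converge uniformly in $\varphi$. Hence $R_r^*(x^{(N)})\to R^{(r)}(a)$. $\square$

### D. Proof of Theorem 4

By (12), $\Delta(\mu)=F_\mu(a)-F_P(a)$. Constants below may depend on $L,a,\sigma_w,\sigma_b$.

**Part 1.** The map $g(\gamma)=\chi(\lambda\,\mathrm{relu}(\gamma)-\lambda\,\mathrm{relu}(-\gamma))$ is a generator of every depth $L\ge2$. Its pixels are i.i.d. and tend in law to fair bits as $\lambda\to\infty$. For $H\in\mathcal H_\Lambda$, the functions $e^{H_t-H_t(0)}$ are uniformly Lipschitz and bounded below. So $\mathcal E(\mu_g,H)-\mathcal E(P,H)\to0$ as $\lambda\to\infty$, uniformly in $H$ and $N$. Lemma 2 and the clipping argument before (17) give $\Delta(Q)\to0$. Lemma 3 gives $d_S(Q)\to0$.

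**Part 2.** By Jensen's inequality it suffices to treat $\bar Q$. Outside an event of probability $Ke^{-C}$, all convolutions have operator norm at most $K$. Given such a $\theta$, each pixel $z$ is a $K$-Lipschitz function of $X$, and all pixels have the same law. Let $m_1,m_2$ be its first two moments.

Put $\varphi(u)=3u^2-2u^3$. On $[0,1]$ we have $\varphi'(u)^2\le9u(1-u)$ and $|\varphi(u)-u|\le u(1-u)$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\varphi(z)\le K(m_1-m_2)$, and hence $\mathrm{Var}\,z\le K(m_1-m_2)$. Therefore

$$m_1(1-m_1)=\mathrm{Var}\,z+(m_1-m_2)\le K(m_1-m_2).$$

Fair bits have moments $(1/2,1/2)$, which violate this inequality. Thus $(m_1,m_2)$ lies at distance at least $2c_0$ from $(1/2,1/2)$, for a constant $c_0>0$.

Choose at least $cn$ pixels at mutual distance more than $2L+2$. They are independent given $\theta$. Let $A$ be the event that the average of $(y_t,\,y_t^2-\sigma^2)$ over these pixels is within $c_0$ of $(1/2,1/2)$. Then $P(A)\to1$, while Bernstein's inequality gives $\bar Q(A)\le Ke^{-C}+Ke^{-c'n}$. By data processing for relative entropy,

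$$n\Delta(\bar Q)\ge P(A)\log\frac1{\bar Q(A)}-\log2\ge c''\min(C,n)-K .$$

This proves the first claim.

For white-noise input, the covariance recursion of [5] preserves the form $\alpha\mathbf 1[t=t']+\beta$ with $\alpha,\beta\ge0$. Under $Q_{\rm GP}$ we can therefore write $z_t=\chi(\sqrt\beta\,\gamma_*+\sqrt\alpha\,\gamma_t)$ with independent standard normals. Given $\gamma_*$, the pixels are i.i.d. and uniformly Lipschitz functions of a Gaussian. The same argument gives $Q_{\rm GP}(A)\le Ke^{-c'n}$, and so $\liminf\Delta(Q_{\rm GP})>0$.

**Part 3.** Condition on an $X$ whose entries are at most $n$ in absolute value. The other inputs have probability $o(1)$ and make a nonnegative contribution to $F_Q$.

On the box $|\theta|_\infty\le n$, the map $\theta\mapsto f(X,\theta)$ is $n^K$-Lipschitz. There are at most $KC^2$ parameters. The outputs therefore lie within $1/n$, in the maximum norm, of a set $\mathcal N\subset[0,1]^T$ with $\log|\mathcal N|\le KC^2\log n$.

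For fixed $z$, the variable $H_a(z)$ is a sum of $n$ independent, uniformly sub-Gaussian terms. Each has mean at most $-a^2/8$. Hence

$$\mathbb E\max_{z\in\mathcal N}H_a(z)\le-\frac{a^2n}8+K\sqrt{nC^2\log n}=-\frac{a^2n}8+o(n).$$

Passing from $\mathcal N$ to the whole box adds $O(1)$ in expectation. The complement of the box has prior mass at most $e^{-cn^2}$. Since $|H_a|\le\sum_t\Lambda_t$ and $\mathbb E\exp(2\sum_t\Lambda_t)\le e^{Kn}$, it adds $o(1)$ to the expected log-evidence. Thus $\liminf F_Q(a)\ge a^2/8$, which is the claim by (12). $\square$
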